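\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{\rm D}{\longrightarrow}}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Estimation of the tail index from ratios\\ when the scale varies in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulauskas and Vai\v ciulis found the exact bias, mean squared error and
limit law of the DPR tail index estimator for i.i.d.\ samples. We extend
their theorem to observations which have their own unknown scales. A
recursive version of the estimator keeps the i.i.d.\ rate even when the
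scales are nonstationary and depend on past observations, and it attains the
minimax order as a function of both the sample size and the permitted growth
of the scale. Under a slow drift of the scale, both estimators have a smaller
maximal risk, by a power of the sample size, than every estimator based on
order statistics.
\end{abstract}

\section{Introduction}

Heavy-tailed data, such as insurance claims or asset returns, are usually
recorded over long periods, during which prices or volatility change. One
then wants the tail index of what remains when these changes are removed. We
study this problem in the following form. Let $Z_1,Z_2,\dots$ be positive
independent identically distributed (i.i.d.) random variables whose
distribution function (d.f.) $F$ satisfies the condition of \textsc{Hall}
(1982),
\begin{equation}\label{hall}
\bar F(y):=1-F(y)=C_1y^{-\alpha}+C_2y^{-\beta}+o(y^{-\beta}),\qquad y\to\infty,
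\end{equation}
with $0<\alpha<\beta<\infty$, $C_1>0$ and $C_2\ne0$. We observe
\[
X_t=s_tZ_t,\qquad t=1,\dots,N,
\]
where the scales $s_t>0$ are unknown and may depend on $N$. The quantity to
be estimated is $p=\alpha/(1+\alpha)$.

The DPR estimator comes from \textsc{Davydov} et al (2000) and
\textsc{Paulauskas} (2003). For $m\ge2$ and $n=[N/m]$ put
$V_i=\{(i-1)m+1,\dots,im\}$. Let $\kappa_i$ be the second largest of the
$X_t$, $t\in V_i$, divided by the largest. Then
$\hat p=n^{-1}\sum_{i=1}^n\kappa_i$. We write $\zeta=(\beta-\alpha)/\alpha$ and
\begin{gather*}
\sigma^2=\frac{\alpha}{(\alpha+1)^2(\alpha+2)},\qquad
\chi=\frac{C_2\beta\zeta\Gamma(1+\zeta)}{C_1^{1+\zeta}(\alpha+1)(\beta+1)},\qquad
\mu=\frac{\sigma\,\mathrm{sgn}\chi}{\sqrt{2\zeta}},\\
m_N(\chi)=\Big(\frac{2\zeta\chi^2N}{\sigma^2}\Big)^{1/(1+2\zeta)},\qquad
\mathcal E_N(\chi)=(1+2\zeta)
\Big(\frac{\chi^2\sigma^{4\zeta}}{(2\zeta N)^{2\zeta}}\Big)^{1/(1+2\zeta)}.
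\end{gather*}
The main theorem of \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a)
gives the bias of $\hat p$, and its mean squared error (MSE) and limit law at
the optimal group size.

\begin{teo}[Paulauskas and Vai\v ciulis]\label{thm1}
Assume \eqref{hall} and $s_t\equiv1$. Then $\E\hat p-p\sim\chi m^{-\zeta}$ as
$m\to\infty$, and for $m\sim m_N(\chi)$
\begin{equation}\label{old}
\E(\hat p-p)^2\sim\mathcal E_N(\chi),\qquad \sqrt n(\hat p-p)\tod N(\mu,\sigma^2).
\end{equation}
\end{teo}

For i.i.d.\ samples the constants have been improved by using other functions
of the ratios (\textsc{Qi} (2010), \textsc{Paulauskas} and
\textsc{Vai\v ciulis} (2011b)) or all subsamples (\textsc{Wager} (2014)).
\textsc{B\"ucher} and \textsc{Haufs} (2025) study the two largest values in
blocks of a stationary series.

For varying scales, the closest results known to us concern the estimator of
\textsc{Hill} (1975). \textsc{Einmahl} et al (2016) prove its asymptotic
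normality for independent observations whose tails are proportional to
$c(t/N)$, with $c$ continuous and positive. \textsc{B\"ucher} and
\textsc{Jennessen} (2024) add serial dependence. \textsc{Chen} et al (2022)
average Hill estimators over groups whose tails may differ by bounded factors.
\textsc{Kulik} and \textsc{Soulier} (2011) treat stationary volatility driven
by a Gaussian sequence. \textsc{Einmahl} and \textsc{He} (2023) allow much
stronger heterogeneity, but they estimate the index of the averaged d.f.,
which need not be $\alpha$. When $s_t$ depends on past observations, the usual
method is to fit a parametric model and work with its residuals
(\textsc{McNeil} and \textsc{Frey} (2000), \textsc{Chan} et al (2007)).

We require neither a bounded range of scales, nor stationarity, nor a model.
Our first result shows that for arbitrary non-random scales the role of
$m^{-\zeta}$ passes to
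\[
R_i=\frac{\sum_{t\in V_i}s_t^\beta}{\big(\sum_{t\in V_i}s_t^\alpha\big)^{\beta/\alpha}}
\in[m^{-\zeta},1],\qquad \bar R=\frac1n\sum_{i=1}^nR_i .
\]
Let $\mathcal D(\delta)$ be the set of non-random scales with
$|\log(s_{t+1}/s_t)|\le\delta$ for all $t$.

\begin{teo}\label{thm2}
Assume \eqref{hall}. There is a bounded function $\omega$, depending only on
$F$, with $\omega(0+)=0$, such that for all $m\ge2$ and all non-random scales
\begin{equation}\label{bias}
|\E\kappa_i-p-\chi R_i|\le R_i\,\omega(R_i).
\end{equation}
If $n\to\infty$ and $\sum_iR_i\I\{R_i>\eps\}=o(\sum_iR_i)$ for every $\eps>0$,
then
\begin{equation}\label{new}
\E\hat p-p\sim\chi\bar R,\quad
\E(\hat p-p)^2\sim\chi^2\bar R^2+\frac{\sigma^2}{n},\quad
\sqrt n(\hat p-\E\hat p)\tod N(0,\sigma^2).
\end{equation}
For $m\sim m_N(\chi)$, relations \eqref{old} hold whenever
$m^\zeta\bar R\to1$. They hold for all scales in $\mathcal D(\delta_N)$ if and
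only if $\delta_N=o(N^{-1/(1+2\zeta)})$.
\end{teo}

Thus Theorem \ref{thm1} remains true, with the same constants, for scales
whose largest and smallest values differ by a factor
$\exp\{o(N^{2\zeta/(1+2\zeta)})\}$. A faster drift cannot be handled by
choosing another sequence $m\to\infty$. Indeed, for $s_t=e^{\delta t}$,
summing the geometric series gives
$R_i\ge(1-e^{-\alpha\delta})^\zeta/(1+\zeta)$ for every $m$.

To go further we compare each observation with a large multiple of its
immediate predecessors. Fix $\theta\in(0,1)$ and put
\[
D_1=0,\qquad D_{t+1}=\theta D_t+X_t .
\]
For a level $x>0$ define
\begin{equation}\label{est}
\tilde\kappa_t=\frac{xD_t}{X_t},\quad I_t=\I\{\tilde\kappa_t<1\},\quad
K={\sum}' I_t,\quad \tilde p=\frac1K{\sum}'\tilde\kappa_tI_t .
\end{equation}
Here and below $\sum'$ runs over $t_0<t\le N$, where $t_0=[\sqrt N]$, and
$\tilde p=0$ if $K=0$. This is a harmonic moment statistic (see
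\textsc{Beran} et al (2014)) of the ratios $X_t/D_t$. Exponential smoothing is
a standard proxy for volatility, but here $D_t$ is not required to estimate
$s_t$. We use instead the principle of \textsc{Breiman} (1965), that an
independent factor with enough moments does not alter a tail index.

The scales may now be random. We call them \emph{predictable} if, for some
filtration $(\mathcal F_t)$, $s_t$ is $\mathcal F_{t-1}$-measurable, while
$Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Put
$\Lambda_{t,j}=s_t/\max(s_{t-j},X_{t-j},\dots,X_{t-1})$ and let $\|\cdot\|_q$
be the $L^q$ norm. We assume that for every $q\ge1$ there is an $L_q$,
independent of $N$, such that
\begin{equation}\label{G}
\|\Lambda_{t,j}\|_q\le L_q^{\,j}\quad(1\le j<t\le N),\qquad
\PP(s_N<\theta^{N/2}s_1)=O(1/N).
\end{equation}
The first condition holds, for instance, if for a constant $L\ge1$
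\begin{equation}\label{L}
s_{t+1}\le L\max(s_t,X_t)\quad\text{for all }t.
\end{equation}
The second one only excludes an exponentially fast collapse of the scale over
the whole sample. Let
\[
r_t=s_t/D_t,\qquad A_N=N^{-1}{\sum}'r_t^\alpha,\qquad B_N=N^{-1}{\sum}'r_t^\beta .
\]

\begin{teo}\label{thm3}
Assume \eqref{hall}, let the scales be predictable and satisfy \eqref{G}, and
let $x\to\infty$, $x^\alpha=o(N)$. Then
\begin{equation}\label{rate}
\E(\tilde p-p)^2=O\big(x^{-2(\beta-\alpha)}+x^\alpha/N\big),
\end{equation}
which is $O(N^{-2\zeta/(1+2\zeta)})$ for $x=N^{1/(2\beta-\alpha)}$. Suppose in
addition that $A_N$ and $B_N$ tend in probability to constants $A$ and $B$.
Then $A,B>0$, and with
\[
\ell=\frac{x^\alpha}{C_1A},\qquad h=\frac{B}{\Gamma(2+\zeta)A^{1+\zeta}}
\]
we have
\begin{equation}\label{exp}
\Big\|\tilde p-p-h\chi\ell^{-\zeta}-\sigma\sqrt{\ell/N}\,\xi_N\Big\|_2
=o\big(\ell^{-\zeta}+\sqrt{\ell/N}\big),
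\end{equation}
where $\E\xi_N=0$, $\E\xi_N^2\to1$ and $\xi_N\tod N(0,1)$. In particular, for
$\ell\sim m_N(h\chi)$,
\[
\E\tilde p-p\sim h\chi\ell^{-\zeta},\quad
\E(\tilde p-p)^2\sim\mathcal E_N(h\chi),\quad
\sqrt K(\tilde p-p)\tod N(\mu,\sigma^2).
\]
\end{teo}

\begin{remark}
Condition \eqref{G} covers $\mathcal D(\delta)$ for any fixed
$\delta\le\frac12\log(1/\theta)$. It covers the cases where $\log s_t$ is a
stationary Gaussian sequence or a centred Gaussian random walk. It also covers
the absolute values of any GARCH(1,1) sequence
$s_{t+1}^2=a_0+a_1X_t^2+a_2s_t^2$, stationary or explosive, with
$s_1^2\ge a_0>0$ and $\E\log^+s_1<\infty$: there \eqref{L} holds with
$L^2=1+a_1+a_2$. In all cases $\alpha$ is the index of the innovations $Z_t$,
not that of the marginal law of $X_t$. Sufficient conditions for the existence
of $A$ and $B$ are given in Lemma \ref{lemh}.
\end{remark}

Next we let $L$ in \eqref{L} grow with $N$ and find its price. Fix
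$0<\alpha_0<\beta$ and $H\ge2$. Let $\mathcal H$ consist of the d.f.\ on
$[1,\infty)$ such that, for some $\alpha\in[\alpha_0/2,\alpha_0]$ and
$C_1\in[1/H,H]$,
\[
|\bar F(y)-C_1y^{-\alpha}|\le Hy^{-\beta},\qquad y\ge1 .
\]
Let $\mathcal S(L)$ consist of the predictable scales satisfying \eqref{L} and
$s_N\ge\theta^{N/2}s_1$. For an estimator $T$ and a set of scales
$\mathcal S$, let $\mathcal R(T,\mathcal S)$ be the supremum of $\E(T-p)^2$
over $\mathcal H$ and $\mathcal S$. Put $\zeta_0=\beta/\alpha_0-1$ and
$\nu=2\zeta_0/(1+2\zeta_0)$.

\begin{teo}\label{thm4}
Fix $\eta\in(0,1)$. There are $c,C>0$ such that, for all large $N$ and all $L$
with $1\le L^{\alpha_0}\le N^{1-\eta}$,
\begin{equation}\label{minimax}
c\,(L^{\alpha_0}/N)^{\nu}\le\inf_T\mathcal R(T,\mathcal S(L))\le C\,(L^{\alpha_0}/N)^{\nu}.
\end{equation}
The upper bound is attained by $\tilde p$ with
$x=L(N/L^{\alpha_0})^{1/(2\beta-\alpha_0)}$. Moreover, $x$ can be chosen from
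the data, without knowing $\alpha_0,\beta,H$ or $L$, so that
\begin{equation}\label{adapt}
\mathcal R(\tilde p,\mathcal S(L))\le C\,(L^{\alpha_0}\log N/N)^\nu .
\end{equation}
\end{teo}

For $L=1$ the order in \eqref{minimax} is that found by \textsc{Hall} and
\textsc{Welsh} (1984) for i.i.d.\ samples. Our lower bound develops their
two-point argument by using the scales to conceal the change of the index. We
do not find the sharp constant in \eqref{minimax}, and we do not claim that
the logarithm in \eqref{adapt} is necessary.

The proofs are in Section 2. Section 3 compares $\hat p$ and $\tilde p$ with
estimators based on order statistics. It also shows that $h<1$ for i.i.d.\
samples when $\theta$ is close to one, so that $\tilde p$ has a smaller MSE
than \eqref{old} in the setting of Theorem \ref{thm1} itself.

\section{Proofs of Theorems \ref{thm2}, \ref{thm3} and \ref{thm4}}

The letters $c,C$ denote positive constants which may change from line to
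line. Let $b(y)$ and $v(y)$ be the mean and the variance of
$(y/Z_1-p)\I\{Z_1>y\}$. By Fubini's theorem,
\[
b(y)=(1-p)\bar F(y)-\int_1^\infty\bar F(yu)u^{-2}\dd u ,
\]
and the term $C_1y^{-\alpha}$ cancels on the right. Given $Z_1>y$, the law of
$y/Z_1$ tends to the law with d.f.\ $u^\alpha$ on $[0,1]$, which has mean $p$
and variance $\sigma^2$. Hence \eqref{hall} gives, as $y\to\infty$,
\begin{equation}\label{lim}
y^\alpha v(y)\to C_1\sigma^2,\qquad
y^\beta b(y)\to b_0:=\frac{C_2(\beta-\alpha)}{(1+\alpha)(1+\beta)}
=\frac{\chi C_1^{1+\zeta}}{\Gamma(2+\zeta)} .
\end{equation}
Since $\bar F$ is monotone and $|b|\le1$, we also have
\begin{equation}\label{bd}
v(y)\le\bar F(y)\le Cy^{-\alpha},\quad |b(y)|\le Cy^{-\beta}\quad(y>0),\qquad
\bar F(y)\ge cy^{-\alpha}\quad(y\ge1).
\end{equation}
For the same reasons \eqref{bd} holds uniformly in $F\in\mathcal H$.

\bigskip
\noindent{\it Proof of \eqref{bias}.} Consider one group and omit its index.
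Normalize the scales so that $\sum_ts_t^\alpha=1$, and let $s_*=\max_ts_t$.
Then $R=\sum_ts_t^\beta\ge s_*^\beta$. We may assume $s_*^\alpha\le1/2$, since
otherwise $R$ is bounded away from zero. Let $M_t=\max_{j\ne t}X_j$, and let
$J$ be the number of observations exceeding $s_*$. Then
\begin{align*}
\sum_t\Big(\frac{M_t}{X_t}-p\Big)\I\{X_t>M_t>s_*\}
&\le(\kappa-p)\I\{J\ge2\}\\
&\le\sum_t\Big(\frac{M_t}{X_t}-p\Big)\I\{X_t\ge M_t>s_*\}.
\end{align*}
Indeed, the three expressions coincide if $J\le1$ or the maximum is unique.
Otherwise they equal $0$, $1-p$ and at least $2(1-p)$. As $M_t$ and $Z_t$ are
independent, the expectation of the first sum is
\begin{equation}\label{sum}
\sum_t\E b(M_t/s_t)\I\{M_t>s_*\}.
\end{equation}
For the last sum, $b(y)$ is replaced by $b(y-)$, which also satisfies
\eqref{lim} and \eqref{bd}. The lower bound in \eqref{bd} yields
\begin{gather*}
\PP(J\le1)\le2\,\E2^{-J}\le2\exp(-cs_*^{-\alpha}/2)\le2\exp(-cR^{-\alpha/\beta}/2),\\
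\PP(M_t\le y)\le\exp\{-c(1-s_t^\alpha)y^{-\alpha}\}\le\exp(-cy^{-\alpha}/2),\qquad y\ge s_* .
\end{gather*}
By the second line, every moment of $M_t^{-1}\I\{M_t>s_*\}$ is bounded
uniformly. Using $|b(y)|\le Cy^{-\beta}$ in \eqref{sum}, we get
\begin{equation}\label{crude}
|\E\kappa-p|\le CR .
\end{equation}
Only \eqref{bd} was used, so \eqref{crude} also holds uniformly on
$\mathcal H$.

Now take any sequence of groups with $R\to0$, and any index $t$ in each. Then
$s_*\to0$, and for every $y>0$
\[
\PP(M_t\le y)=\prod_{j\ne t}F(y/s_j)\to\exp(-C_1y^{-\alpha}).
\]
So $C_1M_t^{-\alpha}$ is asymptotically standard exponential, and
$M_t/s_t\to\infty$ in probability. By \eqref{lim} and uniform integrability,
\[
s_t^{-\beta}\,\E b(M_t/s_t)\I\{M_t>s_*\}\to b_0C_1^{-1-\zeta}\Gamma(2+\zeta)=\chi .
\]
The convergence is uniform in $t$, because $t$ was arbitrary. Thus \eqref{sum}
and its counterpart with $b(y-)$ both equal $\chi R+o(R)$. Also
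$\PP(J\le1)=o(R)$. Together with \eqref{crude}, this proves \eqref{bias}.

\bigskip
\noindent{\it Proof of the rest of Theorem \ref{thm2}.} The assumption on the
$R_i$ implies $\bar R\to0$ and $\sum R_i\omega(R_i)=o(\sum R_i)$. This gives
the first relation in \eqref{new}. The squares $X_t^2$ follow our model with
exponents $\alpha/2,\beta/2$ and the same $R_i$. Hence \eqref{crude} gives
$\E\kappa_i^2=\alpha/(\alpha+2)+O(R_i)$, and so
$\Var\kappa_i=\sigma^2+O(R_i)$. The $\kappa_i$ are independent and bounded,
and the other two relations follow, the last by Lyapunov's theorem.

Let $m\sim m_N(\chi)$. For large $m$ we have
$R_i\I\{R_i>\eps\}\le2(R_i-m^{-\zeta})$. Therefore $m^\zeta\bar R\to1$ implies
\eqref{new}, and then \eqref{old}. For scales in $\mathcal D(\delta)$,
normalized as above,
\[
s_*^{-\alpha}\ge\sum_{j=0}^{m-1}e^{-\alpha\delta j}
\ge\int_0^me^{-\alpha\delta u}\dd u\ge\frac{m}{1+\alpha\delta m}.
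\]
Consequently
\begin{equation}\label{drift}
R_i\le s_*^{\beta-\alpha}\le\min(1,m^{-1}+\alpha\delta)^{\zeta},
\end{equation}
and $m\delta_N\to0$ implies $m^\zeta\bar R\to1$. Conversely, suppose
$m\delta_N\ge a>0$ along a subsequence, and take $s_t=e^{at/m}$ there. All
$R_i$ are equal, and
\[
m^\zeta R_i\to\int_0^1e^{\beta au}\dd u\Big/\Big(\int_0^1e^{\alpha au}\dd u\Big)^{1+\zeta}>1
\]
by Jensen's inequality. So \eqref{new} holds and \eqref{old} fails. Theorem
\ref{thm2} is proved.

\bigskip
The analysis of $\tilde p$ rests on two facts: $r_t$ is rarely large, and it
cannot be small most of the time. Let $\Omega_N=\{\max_{t\le t_0}Z_t>1\}$.
Then $\Omega_N\in\mathcal F_{t_0}$ and $\PP(\Omega_N^c)\le e^{-c\sqrt N}$.

\begin{lem}\label{lemr}
{\rm(i)} Under \eqref{hall} and \eqref{G}, for every $q\ge1$ the norms
$\|r_t\I_{\Omega_N}\|_q$ are bounded uniformly in $N$ and $t_0<t\le N$.

{\rm(ii)} Under the same conditions there is an $a_*>0$ with
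$\PP(A_N<a_*)=O(1/N)$. This also holds uniformly over $\mathcal H$,
$\mathcal S(L)$ and $1\le L^{\alpha_0}\le N$.
\end{lem}

\noindent{\it Proof.} (i) Let $0<\eps\le1$, and let $J$ be the least $j\ge1$
with $Z_{t-j}>\eps$. On $\Omega_N$ we have $J<t$. If $J=j$, then
$s_{t-j}\le X_{t-j}/\eps$, and hence
\[
\max(s_{t-j},X_{t-j},\dots,X_{t-1})\le\eps^{-1}\theta^{-j}D_t .
\]
Thus $r_t\le\eps^{-1}\theta^{-j}\Lambda_{t,j}$ on $\{J=j\}$, an event of
probability at most $F(\eps)^{j-1}$. By the Cauchy--Schwarz inequality,
\[
\E r_t^q\I_{\Omega_N}\le\eps^{-q}\sum_{j\ge1}(L_{2q}/\theta)^{qj}F(\eps)^{(j-1)/2}.
\]
The series converges for small $\eps$, because $F(0+)=0$.

(ii) We have $D_{t+1}/D_t=\theta(1+r_tZ_t/\theta)$ and $D_N=s_N/r_N$.
Therefore
\begin{multline}\label{tele}
\sum_{t=t_0+1}^{N-1}\log\Big(1+\frac{r_tZ_t}{\theta}\Big)\\
=(N-1-t_0)\log\frac1\theta+\log\frac{s_N}{s_1}-\log r_N-\log\frac{D_{t_0+1}}{s_1}.
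\end{multline}
From $s_t/s_{t-1}=\Lambda_{t,1}\max(1,Z_{t-1})$ we get
\[
\log\frac{D_{t_0+1}}{s_1}\le\log t_0+\sum_{t=2}^{t_0}\log^+\Lambda_{t,1}+\sum_{t=1}^{t_0}\log^+Z_t .
\]
In both settings the right side has $L^4$ norm $O(\sqrt N\log N)$. The term
$\log r_N$ is controlled by (i) in the first setting. In the second setting
$Z_{t-1}\ge1$, so that
\begin{equation}\label{rL}
r_t\le s_t/X_{t-1}\le L,\qquad t\ge2 .
\end{equation}
Hence, with probability $1-O(1/N)$, the right side of \eqref{tele} is at least
$\frac14N\log(1/\theta)$. Put $\gamma=\min(1,\alpha/8)$. By
$\log(1+u)\le u^\gamma/\gamma$ and the Cauchy--Schwarz and H\"older
inequalities, the left side is at most
\[
CNA_N^{\gamma/\alpha}\Big(N^{-1}\sum_{t\le N}Z_t^{2\gamma}\Big)^{1/2}.
\]
By Chebyshev's inequality the last factor is at most $C$ with probability
$1-O(1/N)$. The lemma follows.

\bigskip
\noindent{\it Proof of \eqref{rate}.} Put $k=C_1Nx^{-\alpha}$ and
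$\eps_N=x^{\alpha-\beta}+k^{-1/2}$. Then $k\to\infty$ and $1/N=o(\eps_N^2)$.
Since $0\le\tilde p\le1$, here and in the proof of \eqref{exp} we may work
conditionally on $\Omega_N$. For $t>t_0$ this does not change the law of $Z_t$
given $\mathcal F_{t-1}$.

Let $y_t=x/r_t$. It is $\mathcal F_{t-1}$-measurable, and
$\tilde\kappa_t=y_t/Z_t$. Write
\[
Y={\sum}'(\tilde\kappa_t-p)I_t,\qquad M=Y-{\sum}'b(y_t),\qquad \Pi={\sum}'\bar F(y_t).
\]
Then $\tilde p-p=Y/K$ if $K>0$. Suppose $a>0$ and $y^ag(y)$ is bounded on
$(0,\infty)$ with limit $g_0$ at infinity. Separating the cases
$r_t\le\sqrt x$ and $r_t>\sqrt x$ and using Lemma \ref{lemr}(i), we see that
$\|x^ag(y_t)-g_0r_t^a\|_4\to0$ uniformly in $t$. Consequently, in $L^4$,
\begin{equation}\label{comp}
\begin{gathered}
\frac\Pi k=A_N+o(1),\qquad \frac1k{\sum}'v(y_t)=\sigma^2A_N+o(1),\\
\frac1k{\sum}'b(y_t)=\frac{b_0}{C_1}x^{\alpha-\beta}(B_N+o(1)),
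\end{gathered}
\end{equation}
and $A_N$, $B_N$ are bounded in every $L^q$.

Both $M$ and $K-\Pi$ are sums of martingale differences which are bounded by
$2$ and have conditional variances at most $\bar F(y_t)$. Burkholder's
inequality (\textsc{Hall} and \textsc{Heyde} (1980), Theorem 2.11) bounds
their fourth moments by $C(\E\Pi^2+1)=O(k^2)$. In particular
$\|Y/k\|_4=O(\eps_N)$. Next, by \eqref{bd},
\[
\Pi\ge ck\Big(A_N-N^{-1}{\sum}'r_t^\alpha\I\{r_t>x\}\Big).
\]
The subtracted average has mean $O(x^{-q})$ for every $q$. By Lemma
\ref{lemr}(ii), for a small $c'>0$ the event $G=\{K\ge c'k\}$ therefore
satisfies
\[
\PP(G^c)=O(N^{-1}+x^{-2\beta}+k^{-2})=o(\eps_N^2).
\]
As $|\tilde p-p|\le|Y|/(c'k)+\I_{G^c}$, we obtain \eqref{rate}.

\bigskip
\noindent{\it Proof of \eqref{exp}.} Lemma \ref{lemr}(ii) gives $A>0$, and
H\"older's inequality gives $B\ge A^{1+\zeta}$. Now $K/k\to A$ in probability,
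so the bounded variables $(k/K-1/A)\I_G$ tend to zero in $L^4$. Hence
\begin{align*}
\Big\|\tilde p-p-\frac{Y}{Ak}\Big\|_2
\le{}&\Big\|\frac Yk\Big\|_4\Big(\Big\|\Big(\frac kK-\frac1A\Big)\I_G\Big\|_4
+\frac{\PP(G^c)^{1/4}}{A}\Big)\\
&+\PP(G^c)^{1/2}=o(\eps_N).
\end{align*}
Note that $Ak=N/\ell$ and $b_0Bx^{\alpha-\beta}/(C_1A)=h\chi\ell^{-\zeta}$. So
\eqref{comp} yields \eqref{exp} with
$\xi_N=M\I_{\Omega_N}/(\sigma\sqrt{Ak})$. This is a sum of martingale
differences of size $O(k^{-1/2})$. By \eqref{comp}, the sum of their
conditional variances tends to $1$ in $L^1$. Thus $\E\xi_N=0$,
$\E\xi_N^2\to1$, and $\xi_N\tod N(0,1)$ by the martingale central limit
theorem (\textsc{Hall} and \textsc{Heyde} (1980), Corollary 3.1 and the
remarks after it). The last assertions follow from \eqref{exp} and the fact
that $K\ell/N\to1$ in probability. Theorem \ref{thm3} is proved.

\bigskip
\noindent{\it Proof of the upper bound in \eqref{minimax}.} We keep the
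notation $y_t,\Pi$, but no longer condition on $\Omega_N$. Put
\[
M'={\sum}'\big(\tilde\kappa_t-p-b(y_t)/\bar F(y_t)\big)I_t .
\]
We have $|b(y)|/\bar F(y)\le Cy^{\alpha_0-\beta}$, by \eqref{bd} for $y\ge1$
and trivially for $y<1$. By \eqref{rL}, $y_t\ge x/L$. Thus, if $K>0$,
\begin{equation}\label{dec}
|\tilde p-p|\le d(x)+|M'|/K,\qquad d(x):=C(x/L)^{\alpha_0-\beta}.
\end{equation}
Let $x\ge L$. Then $\Pi\ge cNx^{-\alpha}A_N$. By Lemma \ref{lemr}(ii),
$\PP(\Pi<k_0)\le C/N$ for $k_0=c'Nx^{-\alpha_0}$ with $c'$ small.

Let $Q$ be either $M'$ or $K-\Pi$. It is a sum of martingale differences with
conditional variances at most $\bar F(y_t)$. Keep only the terms for which
$\sum_{t_0<i\le t}\bar F(y_i)\le a$. This rule is predictable and keeps all
terms when $\Pi\le a$, so $\E Q^2\I\{\Pi\le a\}\le a$. Summing over the events
$\{2^jk_0\le\Pi<2^{j+1}k_0\}$, $j\ge0$, gives
\[
\E(Q/\Pi)^2\I\{\Pi\ge k_0\}\le4/k_0 .
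\]
With $Q=K-\Pi$ this shows that
\begin{equation}\label{K}
\PP(K\ge\Pi/2\ge k_0/2)\ge1-C/k_0 .
\end{equation}
With $Q=M'$, it follows from \eqref{dec} and \eqref{K} that
$\E(\tilde p-p)^2\le C(d(x)^2+x^{\alpha_0}/N)$. For the stated $x$ both terms
have order $(L^{\alpha_0}/N)^\nu$.

\bigskip
\noindent{\it Proof of \eqref{adapt}.} We use a selection rule of the type of
\textsc{Goldenshluger} and \textsc{Lepski} (2011). For $j=1,\dots,N$ let
$\tilde p_j$, $K_j$, $d_j$ correspond to $x=e^j$, and put
$w_j=(2\log N/\max(K_j,1))^{1/2}$. The $w_j$ are nondecreasing and the $d_j$
decrease. Let $\hat\jmath$ be the first minimizer of
\[
U_j=w_j+\max_{i\ge j}\big(|\tilde p_i-\tilde p_j|-2w_i\big)_+ .
\]
Hoeffding's lemma, applied at each step conditionally on $\mathcal F_{t-1}$
and $I_t=1$, gives $\E\exp(\lambda M'-\lambda^2K/8)\le1$ for all real
$\lambda$. Hence $\PP(K=k,\,|M'|>\sqrt{2k\log N})\le2N^{-4}$ for each integer
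$k\ge1$. By \eqref{dec}, with probability at least $1-2N^{-2}$ we have
$|\tilde p_j-p|\le d_j+w_j$ for all $j$ (if $K_j=0$, then $w_j\ge1$). On this
event $U_j\le w_j+2d_j$.

If $\hat\jmath\le j$, then
$|\tilde p_{\hat\jmath}-\tilde p_j|\le U_{\hat\jmath}+2w_j\le3U_j$. If
$\hat\jmath>j$, this difference is at most $U_j+2w_{\hat\jmath}\le3U_j$. So on
the same event
\[
|\tilde p_{\hat\jmath}-p|\le7(d_j+w_j)\quad\text{for every }j .
\]
Take the least $j$ with
$e^j\ge L\{N/(L^{\alpha_0}\log N)\}^{1/(2\beta-\alpha_0)}$. By \eqref{K},
$\E w_j^2\le Ce^{\alpha_0j}\log N/N$, and \eqref{adapt} follows.

\bigskip
The next lemma gives the lower bound and will be used again in Section 3. Let
$\mathcal U$ be the uniform law on $[0,S]$, which is the unit mass
$\delta_{\{0\}}$ if $S=0$.

\begin{lem}\label{lemtwo}
Let $1\le e^{\alpha_0S}\le N^{1-\eta}$ and let $N$ be large. There are
$F_0,F_1\in\mathcal H$, whose values $p_0,p_1$ of $p$ satisfy
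$(p_0-p_1)^2\ge c(e^{\alpha_0S}/N)^\nu$, and laws
$G_0,G_1\ge ce^{-\alpha_0S}\mathcal U$ on $[0,S]$, with the following
property. Under $\PP_i$ let the $Z_t$ have d.f.\ $F_i$, and let the $\log s_t$
be i.i.d.\ with law $G_i$, independent of the $Z_t$. Then every estimator $T$
satisfies
\[
\max_{i=0,1}\PP_i\big(|T-p_i|\ge|p_0-p_1|/2\big)\ge1/4 .
\]
\end{lem}

\noindent{\it Proof.} Write $\alpha=\alpha_0$. For a small constant
$\eps_0\le\alpha/4$ define $u>0$ and $\eps$ by
\[
e^{(2\beta-\alpha)u}=Ne^{-\alpha S},\qquad
\eps=\eps_0e^{-(\beta-\alpha)u}=\eps_0(e^{\alpha S}/N)^{\nu/2}.
\]
For large $N$ we have $\eps(S+u)\le1/8$. Put
$\pi_0=(\delta_{\{0\}}+\mathcal U)/4$ and $\pi=\pi_0+\delta_{\{S\}}$. Let
$g(y)=0$ for $y\le0$ and $g(y)=e^{\eps(y-u)}$ for $y>u$. On $(0,u]$ let $g$
solve
\begin{equation}\label{fix}
g(y)=-\int g(y+S-z)\,\pi_0(\mathrm dz).
\end{equation}
The measure $\pi_0$ has mass $1/2$, and $g\le2$ on $(u,u+S]$. So the right
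side is a contraction, in the supremum norm, of the set of Borel functions on
$(0,u]$ bounded by $1$, and a solution exists in this set. Equation
\eqref{fix} says that $g*\pi=0$ on $(S,S+u]$.

Let $\phi(y)=1+\eps\int_u^yg(z)\dd z$ for $y\ge0$, and $\phi(y)=0$ for $y<0$.
Then $|\phi-1|\le1/8$ on $[0,u]$, and for $y\ge0$
\[
|\phi(y)-e^{\eps(y-u)}|\le2\eps(u-y)_+\le C\eps_0e^{-(\beta-\alpha)y}.
\]
Under $F_1$ let $\log Z_t$ have density proportional to
$e^{-\alpha y}\phi(y)$. The normalizing factor is at most $8\alpha/7$.
Integration gives
$|\bar F_1(y)-C_1y^{-(\alpha-\eps)}|\le C\eps_0y^{-\beta}$ for $y\ge1$ and
some $C_1$. Taking $y=1$ shows that $|C_1-1|\le C\eps_0$. Thus
$F_1\in\mathcal H$ if $\eps_0$ is small. Let $\bar F_0(y)=y^{-\alpha}$,
$y\ge1$. Then $|p_0-p_1|\ge c\eps$.

The function $\Phi=\phi*\pi$ satisfies
$\mathrm d\Phi=\phi(0)\pi+\eps(g*\pi)\dd y$. On $[0,S]$ we have $|g*\pi|\le1$
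and $\eps\dd y=\eps S\,\mathcal U\le\pi/2$. Therefore
\[
\tfrac38\pi\le\mathrm d\Phi\le2\pi\quad\text{on }[0,S].
\]
By \eqref{fix}, $\Phi$ is constant on $[S,S+u]$. For $z>0$ we have
$0\le(g*\pi)(S+u+z)\le3e^{\eps z}$, so that
\begin{equation}\label{far}
0\le\Phi(S+u+z)-\Phi(S)\le3\eps ze^{\eps z}.
\end{equation}
Let $G_1$ and $G_0$ be the laws on $[0,S]$ proportional to
$e^{-\alpha z}\pi(\mathrm dz)$ and $e^{-\alpha z}\mathrm d\Phi(z)$,
respectively. Since $\pi$ has mass $3/2$ and an atom of at least $1/4$ at
zero, both normalizing factors, as well as $\Phi(S)$, lie between positive
absolute constants. In particular $G_i\ge ce^{-\alpha S}\mathcal U$.

Under $\PP_i$ the variables $\log X_t$ are i.i.d.\ with densities
\[
f_1(y)\propto e^{-\alpha y}\Phi(y),\qquad
f_0(y)\propto e^{-\alpha y}\Phi(\min(y,S)),\qquad y>0,
\]
and $f_0(y)\le Ce^{-\alpha y}$. Put $\Delta(y)=\Phi(y)/\Phi(\min(y,S))-1$.
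This function is nonnegative and vanishes for $y\le S+u$, and
$f_1/f_0=(1+\Delta)/(1+\int\Delta f_0)$. By \eqref{far},
\[
\int(f_1/f_0-1)^2f_0\le\int\Delta^2f_0\le C\eps^2e^{-\alpha(S+u)}=C\eps_0^2/N .
\]
So the chi-square divergence between the two laws of the sample is at most
$\exp(C\eps_0^2)-1$, which is at most $1$ for small $\eps_0$. Their total
variation distance is then at most $1/2$. Hence the two error probabilities of
any test add up to at least $1/2$, which proves the lemma.

\bigskip
\noindent{\it Proof of the lower bound in \eqref{minimax}.} Apply Lemma
\ref{lemtwo} with $S=\log L$. For large $N$, every non-random sequence with
values in $[1,L]$ belongs to $\mathcal S(L)$. Conditioning on the scales gives
$\mathcal R(T,\mathcal S(L))\ge(p_0-p_1)^2/16$. Theorem \ref{thm4} is proved.

\section{Comparison of estimators}

For i.i.d.\ samples, \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a)
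showed that the Hill and de Vries estimators dominate $\hat p$ in the sense of
\textsc{de Haan} and \textsc{Peng} (1998). In terms of maximal risk, a slow
drift of the scale reverses this order. Call an estimator \emph{symmetric} if
it depends only on the order statistics of the whole sample. The Hill,
Pickands, moment and de Vries estimators are symmetric. They remain so after
any bias correction or choice of the sample fraction that is computed from the
order statistics.

\begin{teo}\label{thm5}
Let $\delta=N^{-\tau}$ with $0<\tau<1$. For large $N$ every symmetric
estimator $T$ satisfies
\begin{equation}\label{sym}
\mathcal R(T,\mathcal D(\delta))\ge cN^{-\tau\nu}(\log N)^{-3\nu},
\end{equation}
whereas, with $m=\lceil N^{1-\nu}\rceil$ and $x=N^{1/(2\beta-\alpha_0)}$,
\[
\mathcal R(\hat p,\mathcal D(\delta))\le CN^{-\min(2\zeta_0\tau,\,\nu)},\qquad
\mathcal R(\tilde p,\mathcal D(\delta))\le CN^{-\nu}.
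\]
For fixed $\delta>0$, no sequence of symmetric estimators has
$\mathcal R(T,\mathcal D(\delta))\to0$.
\end{teo}

Note that $\min(2\zeta_0\tau,\nu)>\tau\nu$ for all values of the parameters.

\medskip
\noindent{\it Proof.} The bound for $\hat p$ follows from \eqref{crude},
\eqref{drift}, $\zeta\ge\zeta_0$ and $\Var\hat p\le1/n$. The bound for
$\tilde p$ follows from the estimate after \eqref{K}, since
$\mathcal D(\delta)\subset\mathcal S(2)$ for large $N$.

To prove \eqref{sym}, apply Lemma \ref{lemtwo} with
$e^{\alpha_0S}=N\delta/\log^3N$. Divide $[0,S]$ into $\lceil2S/\delta\rceil$
equal intervals. Each has $G_i$-measure at least $cN^{-1}\log^2N$. So, with
probability tending to one, each contains some $\log s_t$, and then the
increasing rearrangement of the scales lies in $\mathcal D(\delta)$. Given the
scales, the law of a symmetric $T$ does not depend on their order. Hence for
some $i$ and some scales in $\mathcal D(\delta)$ we have
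$|T-p_i|\ge|p_0-p_1|/2$ with probability at least $1/5$. This gives
\eqref{sym}.

Now fix $\delta$ and put $a=\alpha_0/2$. Let the $Z_t$ be standard Pareto with
index $2a$. Independently, let the $\log s_t$ be i.i.d., equal to zero with
probability $1/2$ and exponential with rate $a$ otherwise. Multiplying Laplace
transforms shows that the $X_t$ are i.i.d.\ standard Pareto with index $a$. If
the maximal risk tended to zero, then $T\to a/(1+a)$ in probability. On the
other hand, by R\'enyi's representation of exponential spacings, the
rearranged scales lie in $\mathcal D(\delta)$ with probability at least
$\prod_{j\ge1}(1-e^{-ja\delta})>0$. Conditionally on this event $T$ would tend
to $2a/(1+2a)$, a contradiction. The theorem is proved.

\bigskip
Finally we compare constants. By Theorem \ref{thm3}, the minimal MSE of
$\tilde p$ is asymptotically $h^{2/(1+2\zeta)}$ times that in Theorem
\ref{thm1}.

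\begin{lem}\label{lemh}
Assume \eqref{hall} and let the scales be predictable.

{\rm(i)} If $(s_{t+1}/s_t,Z_t)_{t\ge1}$ is a stationary ergodic sequence and
\eqref{G} holds, then the limits $A$ and $B$ exist.

{\rm(ii)} If $|\log(s_{t+1}/s_t)|\le\delta_N\to0$, however slowly, then
$A=\E W^{-\alpha}$ and $B=\E W^{-\beta}$ with
$W=\sum_{j\ge1}\theta^{j-1}Z_j$, and
\[
\lim_{\theta\uparrow1}h=
\begin{cases}
1/\Gamma(2+\zeta),&\alpha\ge1,\\
\Gamma(1+\alpha)^{1+\zeta}/\Gamma(1+\beta),&\alpha<1 .
\end{cases}
\]
This limit is always smaller than one.
\end{lem}

\noindent{\it Proof.} We have
\begin{equation}\label{inv}
1/r_t=\sum_{j=1}^{t-1}\theta^{j-1}(s_{t-j}/s_t)Z_{t-j}.
\end{equation}
For (i), extend the stationary sequence to all integers, and define
$r_t^{(J)}$ by summing in \eqref{inv} up to $J\le\infty$. Then
$r_t^{(\infty)}\le r_t\le r_t^{(J)}$ for $t>J$, and
$r_t^{(J)}\downarrow r_t^{(\infty)}$. By the ergodic theorem,
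$N^{-1}\sum'\min(r_t,y)^q\to\E\min(r_1^{(\infty)},y)^q$ for all $y,q>0$. Lemma
\ref{lemr}(i) allows us to let $y\to\infty$.

In (ii), condition \eqref{G} clearly holds. Fix a small $\delta>0$. For large
$N$, the sum \eqref{inv} lies between its values for the scales
$e^{\delta t}$ and $e^{-\delta t}$, to which (i) applies. Letting $\delta\to0$
and using dominated convergence identifies $A$ and $B$.

The function $\psi(u)=-\log\E e^{-uZ_1}$ increases to infinity and varies
regularly at zero with index $a=\min(\alpha,1)$. Put
$\Psi(u)=\int_0^u\psi(z)z^{-1}\dd z$ and $\lambda=\log(1/\theta)$. Comparing a
sum with an integral gives
\[
\Psi(u)/\lambda\le-\log\E e^{-uW}\le\Psi(u/\theta)/\lambda .
\]
Now $\Gamma(q)\E W^{-q}=\int_0^\infty u^{q-1}\E e^{-uW}\dd u$. Hence, as
$\theta\uparrow1$,
\[
\Gamma(1+q)\,\E W^{-q}\sim\int_0^\infty\big(\Psi^{-1}(\lambda z)\big)^qe^{-z}\dd z
\sim\Gamma(1+q/a)\big(\Psi^{-1}(\lambda)\big)^q .
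\]
The last step is Karamata's Abelian theorem. It applies because $\Psi^{-1}$
varies regularly at zero with index $1/a$, and $\Psi^{-1}(z)=e^{o(z)}$ at
infinity. Taking $q=\alpha$ and $q=\beta$ gives the limit of $h$. It is
smaller than one since $\Gamma(1+q)^{1/q}$ is strictly increasing. The lemma
is proved.

\bigskip
\textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a) found that the limiting
ratio of the minimal MSE of $\hat p$ to that of the Hill estimator is
$(\eta(\alpha,\beta)\Gamma^2(2+\zeta))^{1/(1+2\zeta)}$, where
\[
\eta(\alpha,\beta)=\Big(\frac{\beta(\alpha+1)}{\alpha(\beta+1)}\Big)^2
\Big(\frac{(\alpha+1)^2}{\alpha(\alpha+2)}\Big)^{2\zeta}.
\]
In the setting of Lemma \ref{lemh}(ii), apply $\tilde p$ to the powers
$X_t^q$, $0<q\le\alpha$, and the Hill estimator to the unobserved $Z_t^q$. As
$\theta\uparrow1$, the corresponding ratio tends to
$\eta(\alpha/q,\beta/q)^{1/(1+2\zeta)}$, and this tends to one as $q\to0$. So,
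under any drift with $\delta_N\to0$, estimators of the form \eqref{est} come
arbitrarily close to the asymptotic MSE of the optimally tuned Hill estimator
with all scales known.

\section*{References}

\begin{description}
\itemsep -.04cm

\item{\sc Beran, J., D. Schell and M. Stehl\'{\i}k} (2014), The harmonic moment
tail index estimator: asymptotic distribution and robustness,
{\em Ann. Inst. Statist. Math.}, 66, 193--220.

\item{\sc Breiman, L.} (1965), On some limit theorems similar to the arc-sin
law, {\em Theory Probab. Appl.}, 10, 323--331.

\item{\sc B\"ucher, A. and E. Haufs} (2025), Extreme value analysis based on
blockwise top-two order statistics, arXiv:2502.15036.

\item{\sc B\"ucher, A. and T. Jennessen} (2024), Statistics for heteroscedastic
time series extremes, {\em Bernoulli}, 30, 46--71.

\item{\sc Chan, N.H., S.-J. Deng, L. Peng and Z. Xia} (2007), Interval
estimation of value-at-risk based on GARCH models with heavy-tailed
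innovations, {\em J. Econometrics}, 137, 556--576.

\item{\sc Chen, L., D. Li and C. Zhou} (2022), Distributed inference for the
extreme value index, {\em Biometrika}, 109, 257--264.

\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v ckauskas} (2000), More on
$P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.}, 13, 39--64.

\item{\sc De Haan, L. and L. Peng} (1998), Comparison of tail index estimators,
{\em Statist. Neerlandica}, 52, 60--70.

\item{\sc Einmahl, J.H.J., L. de Haan and C. Zhou} (2016), Statistics of
heteroscedastic extremes, {\em J. R. Stat. Soc. Ser. B}, 78, 31--51.

\item{\sc Einmahl, J.H.J. and Y. He} (2023), Extreme value inference for
heterogeneous power law data, {\em Ann. Statist.}, 51, 1331--1356.

\item{\sc Goldenshluger, A. and O. Lepski} (2011), Bandwidth selection in
kernel density estimation: oracle inequalities and adaptive minimax
optimality, {\em Ann. Statist.}, 39, 1608--1632.

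\item{\sc Hall, P.} (1982), On some simple estimates of an exponent of regular
variation, {\em J. R. Stat. Soc. Ser. B}, 44, 37--42.

\item{\sc Hall, P. and C.C. Heyde} (1980), {\em Martingale Limit Theory and Its
Application}, Academic Press, New York.

\item{\sc Hall, P. and A.H. Welsh} (1984), Best attainable rates of convergence
for estimates of parameters of regular variation, {\em Ann. Statist.}, 12,
1079--1084.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference about the
tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Kulik, R. and P. Soulier} (2011), The tail empirical process for long
memory stochastic volatility sequences, {\em Stochastic Process. Appl.}, 121,
109--134.

\item{\sc McNeil, A.J. and R. Frey} (2000), Estimation of tail-related risk
measures for heteroscedastic financial time series: an extreme value approach,
{\em J. Empir. Finance}, 7, 271--300.

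\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index,
{\em Acta Appl. Math.}, 79, 55--67.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011a), Once more on comparison
of tail index estimators, arXiv:1104.1242.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011b), Several modifications of
DPR estimator of the tail index, {\em Lith. Math. J.}, 51, 36--50.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed distribution,
{\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Wager, S.} (2014), Subsampling extremes: from block maxima to smooth
tail estimation, {\em J. Multivariate Anal.}, 130, 335--353.

\end{description}

\end{document}
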